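# The Sharp Jump Threshold for Oracle Inference in the Spatially Varying Coefficient Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spatially varying coefficient model of Zhu, Fan and Kong (2014), $n$ images with $N$ voxels each are regressed on covariates, and each coefficient image is piecewise smooth with unknown edges. Their adaptive estimator mimics an oracle that knows the edges when the jump size $\Delta$ satisfies $n\Delta^2/\log N\to\infty$. We show that the exact threshold for this property is $n\Delta^2=8\rho\sigma^2\log N$, where $\sigma^2/n$ is the variance that measurement error contributes to a voxel-wise estimate. In dimension $q$, edges of box dimension $s$ give $\rho=s/q$. Edges of Hölder smoothness $\gamma$ give $\rho=(q-1)/(q-1+\gamma)$ under a random design and $\rho=(q-1)/q$ on a lattice. Above the threshold, a single polynomial-time estimator, which knows neither $\Delta$ nor $\rho$, equals the oracle at every voxel with probability tending to one. It yields simultaneous confidence bands of width $O_p(n^{-1/2})$ for the true coefficient, valid up to the edges. Below the threshold, every estimator misses some voxel by half the jump in the worst case.

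*Key Words*: Exact recovery; Image-on-scalar regression; Jumping surface model; Oracle property; Phase transition; Simultaneous confidence band.

## 1 Introduction

The aim of this paper is to find how large the jumps of a coefficient image must be for inference at all voxels to be as accurate as it would be with known edges. We work in the spatially varying coefficient model (SVCM) of Zhu, Fan and Kong (2014), hereafter ZFK. Their main results, Theorems 3 and 4, concern a multiscale adaptive and sequential smoothing (MASS) estimator. They show that it is asymptotically equivalent to an oracle kernel smoother that never averages across an edge.

These theorems leave two questions open. The first is the size of the jumps. Conditions (C10) and (C11) of ZFK require $n\Delta^2/\log N\to\infty$ for every jump $\Delta$ that is to be preserved, and no lower bound is given. The second is inference on the true coefficient. Their normal limit holds one voxel at a time, and in the piecewise smooth case it is centered at a random pseudo-true value. The bound on the resulting bias is of order $\sqrt{\log N/n}$, which exceeds the standard error.

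Three lines of work bear on the first question. Adaptive smoothing theory gives sufficient separation conditions (Polzehl and Spokoiny 2006; Li et al. 2011; Becker and Mathé 2013). The closest result is Theorem 4.4 of Arias-Castro, Salmon and Willett (2012). It shows that Yaroslavsky's filter attains the risk of the "membership oracle" when the jump-to-noise ratio exceeds an unspecified multiple of $\sqrt{\log N}$. Boundary estimation theory bounds the size of the misclassified set, but does not say when that set contains no voxel (Korostelev and Tsybakov 1993; Mammen and Tsybakov 1995; Madrid Padilla, Yu and Rinaldo 2021; Kim and Ohn 2026). Exact support recovery has sharp constants, which approach $8$ for dense supports, but for supports without geometric structure (Butucea et al. 2018; Gao and Stoev 2020).

On the second question, simultaneous bands for functional and imaging responses were developed by Zhu, Li and Kong (2012), Wang et al. (2020) and Yu et al. (2021). Their theory assumes continuous mean or coefficient functions.

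We answer both questions by replacing the smoothing stage of ZFK with a new one. Our contributions are the following.

- We weaken $n\Delta^2/\log N\to\infty$ to $n\Delta^2\ge 8(1+\lambda)\rho\sigma^2\log N$ for any fixed $\lambda>0$, where $\rho\le1$ is an explicit exponent of the edge geometry. The conclusion is exact equality with the oracle at all voxels.
- We prove that no estimator can lower the constant $8\rho$. To our knowledge, this dependence of the threshold on the edges and on the design is new even for one piecewise constant image in Gaussian noise.
- The procedure adapts locally to the jump size, the noise level and the regularity of the edge.
- For piecewise smooth coefficients we obtain limits centered at the truth, a uniform root-$n$ rate, and asymptotically exact simultaneous bands.

Section 2 presents the model, the procedure and the theorems. Section 3 discusses their scope. Section 4 lists the technical conditions, and Section 5 contains the proofs.

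## 2 Spatially Varying Coefficient Model with Small Jumps

### 2.1 Model Setup

Let $\mathcal D\subset\mathbb R^q$, $q\ge2$, be a compact template with voxels $d_1,\dots,d_N$. The voxels are either drawn at random, as in condition (C5) of ZFK, or placed on a lattice. We observe covariates $\mathbf x_i\in\mathbb R^p$ and
$$
y_i(d_m)=\mathbf x_i^T\boldsymbol\beta(d_m)+\eta_i(d_m)+\epsilon_i(d_m),\qquad i\le n,\ m\le N. \tag{1}
$$
The subject effects $\eta_i$ have covariance $\Sigma_\eta(d,d')$. The measurement errors are independent with variance $\Sigma_\epsilon(d)$. Write $\Sigma_y(d,d')=\Sigma_\eta(d,d')+\Sigma_\epsilon(d)\mathbf 1(d=d')$.

We study one coefficient image $\beta=\beta_j$ and assume nothing about the others. Let $\Omega=E\mathbf x_i\mathbf x_i^T$, let $\mathbf e_j$ be the $j$th unit vector, and put
$$
\nu=\mathbf e_j^T\Omega^{-1}\mathbf e_j,\qquad \sigma^2(d)=\nu\Sigma_\epsilon(d),\qquad \bar\sigma=\sup_d\sigma(d).
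$$
We use the sequences
$$
L=\log N,\quad t=\sqrt{L/n},\quad \tau=L^{1/4}n^{-1/2},\quad r=(L^2/N)^{1/q},\quad \delta=L^{-1/8}+t^{1/2}.
$$
Thus $n^{-1/2}\ll\tau\ll t$, and a ball of radius $r$ holds about $L^2$ voxels.

The template is divided into unknown Borel *regions* $\mathcal D_l$, which need not be connected. Let $B(d,u)$ be the open ball, and let $\Gamma(u)$ be the set of $d\in\mathcal D$ for which $B(d,u)$ meets at least two regions. We describe the geometry with fixed constants $\kappa,u_0,A>0$, $s\in[q-1,q]$ and $\gamma>1$.

- **(G1) Thickness.** For $d\in\mathcal D_l$ and $u\le u_0$, the set $\mathcal D_l\cap B(d,u)$ contains a ball of radius $\kappa u$.
- **(G2) Edge dimension.** For $u\le u_0$, $\operatorname{vol}\Gamma(u)\le Au^{q-s}$.
- **Regular points.** A point $d$ is *regular* if $B(d,u_0)$ is covered by two regions, one containing $\{\phi>0\}$ and the other $\{\phi<0\}$. Here $\phi$ is a function on that ball with $|\nabla\phi|\ge1$ and Hölder norm of order $\gamma$ at most $A$.

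Condition (G1) is the usual corkscrew condition, and it quantifies the local patch assumption of ZFK. Conditions (G1) and (G2) allow corners, junctions and fractal edges. No point is required to be regular. Define the local exponent
$$
\rho(d)=\begin{cases}\rho_\gamma:=\dfrac{q-1}{q-1+\gamma}&\text{if $d$ is regular and the design is random},\\[2mm] s/q&\text{otherwise}.\end{cases}
$$

Given a kernel $K$ and a bandwidth $h\ge3r$, the oracle weights are
$$
\omega^o_{mm'}\propto K(|d_m-d_{m'}|/h)\,\mathbf 1(d_m\text{ and }d_{m'}\text{ lie in the same region}),\qquad \sum_{m'}\omega^o_{mm'}=1 .
$$
When the regions are the level sets of a piecewise constant $\beta$, these are the weights $\tilde\omega_j^{(0)}$ of ZFK. Let $\operatorname{osc}(h)$ be the supremum of $|\beta(d)-\beta(d')|$ over pairs in the same region with $|d-d'|<h$.

### 2.2 Three-stage Estimation Procedure

Stage (I) fits the model voxel by voxel. Stage (II) decides which voxels to average. Stage (III) carries out inference.

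#### 2.2.1 Stage (I)

Let $\hat\Omega=n^{-1}\sum_i\mathbf x_i\mathbf x_i^T$ and $\hat\nu=\mathbf e_j^T\hat\Omega^{-1}\mathbf e_j$. Let $Y_m$ be the least squares estimate of $\beta(d_m)$, and let $R_{im}$ be the residuals at $d_m$. With $\bar R_{im}$ the average of $R_{im'}$ over $d_{m'}\in B(d_m,r)$, set
$$
\hat\sigma_m^2=\hat\nu\, n^{-1}\sum_i(R_{im}-\bar R_{im})^2 .
$$

#### 2.2.2 Stage (II)

*Step (II.1) finds the levels present near each voxel.* Let
$$
\Lambda_m=\big\{y\in\mathbb R:\ \#\{m':d_{m'}\in B(d_m,r),\ |Y_{m'}-y|\le\tau\}\ge L\big\}.
$$
Call voxel $m$ *isolated* if $\Lambda_m$ has no point within $\frac32\hat\sigma_mt$ of $Y_m$. Otherwise let $\tilde\beta_m$ be a point of $\Lambda_m$ nearest to $Y_m$. A non-isolated voxel is an *edge voxel* if
$$
\hat\Delta_m:=\max\Lambda_m-\min\Lambda_m>4\tau .
$$
Its sign is $\chi_m=\operatorname{sgn}\{Y_m-(\max\Lambda_m+\min\Lambda_m)/2\}$, where $\operatorname{sgn}0=1$.

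*Step (II.2) corrects voxels that lie clearly on one side of a fitted edge.* For each edge voxel compute
$$
\hat a_m=\frac{\hat\Delta_m^2}{8\hat\sigma_m^2t^2},\qquad w_m=N^{(1-\delta)\hat a_m-1},\qquad H_m=\Big(\frac{L^2}{Nw_m}\Big)^{1/(q-1)}. \tag{2}
$$
If $w_m>r/L$, do nothing. Otherwise let $W_m$ be the set of edge voxels in $B(d_m,H_m)$. Choose a unit vector $\hat{\mathbf n}$ minimizing $\max_{m'\in W_m}|\hat{\mathbf n}^T(d_{m'}-d_m)|$. Take orthonormal coordinates $(v,z)\in\mathbb R^{q-1}\times\mathbb R$ with origin $d_m$ and $z$-axis $\hat{\mathbf n}$. Let $(\hat\theta,\hat Q)$ minimize
$$
\operatorname{err}(\theta,Q)=\#\{m'\in W_m:\ \chi_{m'}\ne\theta\operatorname{sgn}(z_{m'}-Q(v_{m'}))\}
$$
over $\theta=\pm1$ and polynomials $Q$ of degree at most a fixed $k$. If $|\hat Q(0)|>w_m$, reset $\tilde\beta_m$ to $\max\Lambda_m$ when $\hat\theta\hat Q(0)<0$, and to $\min\Lambda_m$ when $\hat\theta\hat Q(0)>0$.

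*Step (II.3) averages.* Let $I_m$ be the closed interval $Y_m\pm\frac32\hat\sigma_mt$ for isolated voxels, and $\tilde\beta_m\pm2\tau$ for the others. With weights normalized to sum to one over $m'$, set
$$
\hat\omega_{mm'}\propto K(|d_m-d_{m'}|/h)\,\mathbf 1(I_m\cap I_{m'}\ne\emptyset),\qquad \hat\beta(d_m)=\sum_{m'}\hat\omega_{mm'}Y_{m'} .
$$

The key choice is (2). Noise carries a voxel past the midpoint of two levels with probability about $N^{-\hat a_m}$. We can therefore let slightly fewer than $N^{\hat a_m}$ voxels be classified by their own values. They fill a corridor of half-width $w_m$ around the edge, and $H_m$ is just large enough to locate the edge to that accuracy. The window is thus set by the jump size, and $\gamma$ need not be known.

For fixed $q$ and $k$, both minimizations reduce to enumerating a hyperplane arrangement in fixed dimension, so they take polynomial time. Several ingredients are borrowed. The set $\Lambda_m$ resembles the core points of Ester et al. (1996). Local polynomial edge fitting is treated by Korostelev and Tsybakov (1993). Refining a rough labeling is standard in exact recovery (Abbe, Bandeira and Hall 2016).

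#### 2.2.3 Stage (III)

Put $\tilde R_{im}=\sum_{m'}\hat\omega_{mm'}R_{im'}$ and $\hat V_m=\hat\nu\, n^{-1}\sum_i\tilde R_{im}^2$. As in Zhu, Li and Kong (2012), draw independent standard normal multipliers $\xi_i$. Let $\hat c_\alpha$ be the $1-\alpha$ quantile, given the data, of
$$
T^*=\max_m\Big|\sum_i\xi_i\tilde R_{im}\Big|\Big/\Big(\sum_i\tilde R_{im}^2\Big)^{1/2}.
$$
The simultaneous band is
$$
\hat\beta(d_m)\pm\hat c_\alpha(\hat V_m/n)^{1/2},\qquad m\le N. \tag{3}
$$

### 2.3 Theoretical Results

Assumptions (A1)–(A6) of Section 4 are in force throughout. The partition, $\boldsymbol\beta$ and $h$ may change with $n$, so the conclusions are uniform over the stated classes. Fix $\lambda\in(0,1)$.

We first establish the oracle property.

**Theorem 1.**

*(i) Suppose that (G1) and (G2) hold and $\operatorname{osc}(h)\le\tau/4$. Suppose also that points $d,d'$ in different regions satisfy*
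$$
n|\beta(d)-\beta(d')|^2\ge8(1+\lambda)\rho(d)\sigma^2(d)\log N\qquad\text{if }|d-d'|<r, \tag{4}
$$
*and $|\beta(d)-\beta(d')|>8\tau$ if $|d-d'|<h$. Then*
$$
\Pr(\hat\omega_{mm'}=\omega^o_{mm'}\text{ for all }m,m')\to1. \tag{5}
$$

*(ii) For an arbitrary partition, (5) holds if $\operatorname{osc}(h)\le\tau/4$ and $|\beta(d_m)-\beta(d_{m'})|\ge6\bar\sigma t$ for all voxels in different regions with $|d_m-d_{m'}|<h$.*

*(iii) For an arbitrary $\beta$, $\max_m|\hat\beta(d_m)-\beta(d_m)|=O_p(t)$.*

**Remark 1.** Part (i) is the main result. For $q=3$, the threshold for $n\Delta^2/(\sigma^2\log N)$ is $8s/3$ for edges of dimension $s$, and hence $16/3$ for Lipschitz edges. Under a random design it falls to $16/(2+\gamma)$ for smooth edges. For $\gamma>6$ this is below $2$, so jumps smaller than the largest noise value in the image are resolved at every voxel. The threshold does not involve $\Sigma_\eta$. Part (ii) covers the jump condition (C10) of ZFK with no geometric assumption; its constant is not claimed to be sharp. Part (iii) gives the error order of their Theorem 4 with no condition on the jumps.

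We next consider inference on the true coefficient. Let $c_i=n^{-1}\mathbf e_j^T\hat\Omega^{-1}\mathbf x_i$, and define
$$
\bar\eta(d)=\sum_ic_i\eta_i(d),\qquad V_m=\nu\sum_{m',m''}\omega^o_{mm'}\omega^o_{mm''}\Sigma_y(d_{m'},d_{m''}).
$$
The process $\bar\eta$ is the error that least squares would make if there were no measurement error.

**Theorem 2.** *Suppose that $\operatorname{osc}(h)=o(n^{-1/2})$.*

*(i) Under the conditions of Theorem 1(i) or 1(ii), $\max_m|\hat V_m-V_m|=O_p(t)$. Moreover,*
$$
\sqrt n\,\{\hat\beta(d_m)-\beta(d_m)\}/\hat V_m^{1/2}\to N(0,1)
$$
*in distribution, for any index $m$ that depends only on the voxel positions and has $V_m$ bounded away from zero.*

*(ii) Under the conditions of Theorem 1(i), if $h\to0$, then*
$$
\max_m|\hat\beta(d_m)-\beta(d_m)-\bar\eta(d_m)|=o_p(n^{-1/2}).
$$

*(iii) Under the conditions of (ii), the band (3) covers all $\beta(d_m)$ with probability tending to $1-\alpha$, and its maximal width is $O_p(n^{-1/2})$.*

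**Remark 2.** For piecewise constant $\beta$ we have $\operatorname{osc}(h)=0$. For piecewise Lipschitz $\beta$, the choice $h=3r$ meets the oscillation conditions when $n^{q/2}\log^2N=o(N)$. Up to logarithms, this resolution is also needed for the balls of radius $O(t)$ in Theorem 4 of ZFK to contain a growing number of voxels. The band is narrower than the voxel-wise Bonferroni band by a factor of order $\sqrt{\log N}$.

We finally show that (4) cannot be improved. Let $\mathcal D=[0,1]^q$. Let $\mathcal R_s$ be the class of sets $G$ for which the partition $\{G,\mathcal D\setminus G\}$ satisfies (G1) and (G2). Let $\mathcal S_\gamma$ consist of those $G\in\mathcal R_{q-1}$ for which every point of $\Gamma(u_0)$ is regular. We take $\kappa,u_0$ small enough and $A$ large enough, depending only on $q,s,\gamma$. Write $\Pr_G$ for model (1) with
$$
\boldsymbol\beta(d)=\Delta\,\nu^{-1}\Omega^{-1}\mathbf e_j\,\mathbf 1_G(d),\qquad\text{so that }\beta=\Delta\mathbf 1_G .
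$$

**Theorem 3.** *Let the errors be Gaussian with constant variance, so that $\sigma(d)\equiv\sigma$. Consider any of the following cases:*

*(a) random design, $\mathcal G=\mathcal S_\gamma$ and $\rho=(q-1)/(q-1+\gamma)$;*

*(b) lattice design, $\mathcal G=\mathcal S_\gamma$ and $\rho=(q-1)/q$;*

*(c) either design, $\mathcal G=\mathcal R_s$ with $q-1\le s<q$, and $\rho=s/q$.*

*If $\Delta>0$ and $n\Delta^2\le8(1-\lambda)\rho\sigma^2\log N$, then*
$$
\inf_{\check\beta}\ \sup_{G\in\mathcal G}\ {\Pr}_G\Big\{\max_m|\check\beta(d_m)-\beta(d_m)|\ge\Delta/2\Big\}\to1 .
$$
*The infimum is over all estimators, including those that know $\Delta$, $\sigma$, $\Omega$ and every $\eta_i$.*

**Remark 3.** In each case the constant matches (4). Take $n\Delta^2=8(1-\lambda)\rho\sigma^2\log N$. The oracle with $h=3r$ still has maximal error $O_p(n^{-1/2})$, while every estimator has worst-case error of order at least $\sqrt{\log N/n}$. So no procedure satisfies (5) or Theorem 2(ii) over $\mathcal G$. Applying Theorem 3 to the center of a band rules out Theorem 2(iii) as well.

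## 3 Discussion

Exact oracle weights, uniform root-$n$ estimation and simultaneous bands of root-$n$ width all become possible at the same jump size. The reason is that about $N^\rho$ voxels lie so close to an edge that their neighbors cannot determine their side. Each is misread with probability about $\exp\{-n\Delta^2/(8\sigma^2)\}$, and the threshold is where the product equals one.

Our theorems concern the estimator of Section 2.2, and we do not claim that MASS attains the threshold. The tuning sequences were chosen for the asymptotic analysis, and we have not studied finite-sample performance. Sharpness is proved in the minimax sense over the classes of Theorem 3. It remains open whether smooth edges with only a few corners admit a constant below the Lipschitz one near those corners. Spatially correlated measurement errors also need further study.

## 4 Technical Conditions

**(A1)** The dimensions $p,q$ are fixed, $n,N\to\infty$, and $\log N=o(n)$.

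**(A2)** Given the voxels, the $\epsilon_i(d_m)$ are independent and centered, with a law depending only on the location $d_m$. Their sub-Gaussian norms are uniformly bounded, and $\Sigma_\epsilon$ is bounded away from zero.

**(A3)** The $\mathbf x_i$ are i.i.d. from a fixed bounded distribution, and $\Omega$ is invertible. The covariates, the subject effects, and the pair (voxels, errors) are mutually independent.

**(A4)** The $\eta_i$ are i.i.d. copies of a fixed centered process with $E\sup_d|\eta(d)|^4<\infty$. The classes $\{\eta(d)\}$, $\{\mathbf x\eta(d)\}$ and $\{\eta(d)\eta(d')\}$ are Donsker. The function $\Sigma_\eta$ is Lipschitz, and $\min_d\Sigma_\eta(d,d)>0$.

**(A5)** In the *random design*, the voxels are i.i.d. with a density bounded away from zero and infinity on $\mathcal D$, and $\mathcal D$ viewed as a single region satisfies (G1). In the *lattice design*, $\mathcal D=[0,1]^q$ is divided into $N$ congruent cubes, and the voxels are their centers.

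**(A6)** The kernel $K\ge0$ is bounded, vanishes on $[1,\infty)$, and is bounded away from zero on $[0,1/2]$. The degree in Step (II.2) satisfies $k\ge\gamma-1$.

**Remark 4.** These conditions follow (C1)–(C6) of ZFK. The additions are the lower bound on $\Sigma_\epsilon$, the thickness of the template, and the requirement on $k$. We need no eigenvalue conditions.

## 5 Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. Order symbols are uniform over voxels. Note that $t\le\delta^2$ and $\tau/t\le\delta^2$.

### 5.1 Preliminary Lemmas

We have
$$
Y_m=\beta(d_m)+\bar\eta(d_m)+\bar\epsilon_m,\qquad \bar\epsilon_m=\sum_ic_i\epsilon_i(d_m).
$$
We restrict attention to covariates with $\|\hat\Omega-\Omega\|\le t$, an event of probability tending to one. Then $\max_i|c_i|\le C/n$ and $n\sum_ic_i^2=\hat\nu=\nu+O(t)$. Given the covariates and voxels, the $\bar\epsilon_m$ are independent, and Bernstein's inequality gives
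$$
\Pr(|\bar\epsilon_m|\ge u)\le2\exp\Big\{-(1-O(t))\frac{nu^2}{2\sigma^2(d_m)}\Big\},\qquad 0<u\le Ct. \tag{6}
$$

We also use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1), in the following form. Take $N$ i.i.d. points with law $\Pi$ and a class of sets of bounded VC dimension. With probability tending to one, the number $\#S$ of points in $S$ satisfies
$$
\tfrac12N\Pi(S)-CL\le\#S\le2N\Pi(S)+CL\qquad\text{for all $S$ in the class}. \tag{7}
$$

**Lemma 1.** *We have*
$$
\max_{m,m'}\Big|n^{-1}\sum_iR_{im}R_{im'}-\Sigma_y(d_m,d_{m'})\Big|=O_p(t). \tag{8}
$$
*With probability tending to one, the following hold for all $m$.*

*(a) Every ball of radius $u\ge\kappa r/2$ inside $\mathcal D$ contains at least $cNu^q$ voxels. Every ball of radius $r$ contains at most $CL^2$.*

*(b) $\sup_d|\bar\eta(d)|\le\tau/4$ and $|\bar\epsilon_m|\le1.42\,\sigma(d_m)t$.*

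*(c) Fewer than $L$ voxels $d_{m'}\in B(d_m,r)$ have $|\bar\epsilon_{m'}|>\tau/4$.*

*(d) $|\hat\sigma_m/\sigma(d_m)-1|\le\delta^{3/2}$.*

*Proof.* Part (a) follows from (7), or by counting on the lattice. By (A4), $\sup|\bar\eta|=O_p(n^{-1/2})=o_p(\tau)$. Since $1.42^2>2$, the rest of (b) follows from (6) and a union bound. By (6), $|\bar\epsilon_{m'}|>\tau/4$ has probability at most $2e^{-c\sqrt L}$. Given (a), part (c) therefore fails for a given $m$ with probability at most $(CL^2e^{-c\sqrt L})^L=o(1/N)$.

Put $\zeta_i=\eta_i+\epsilon_i$ and $U_m=n^{-1}\sum_i\mathbf x_i\zeta_i(d_m)$. As in (b), $\max_m|U_m|=O_p(t)$. Also
$$
n^{-1}\sum_iR_{im}R_{im'}=n^{-1}\sum_i\zeta_i(d_m)\zeta_i(d_{m'})-U_m^T\hat\Omega^{-1}U_{m'} .
$$
Expand the product of the $\zeta_i$. The centered $\eta\eta$ term is uniformly $O_p(n^{-1/2})$ by (A4). The centered $\epsilon\epsilon$ term is uniformly $O_p(t)$ by Bernstein's inequality and a union bound. So are the cross terms, because they are sub-Gaussian given the $\eta_i$ and $\sup_dn^{-1}\sum_i\eta_i(d)^2=O_p(1)$. This proves (8).

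Finally, $R_{im}-\bar R_{im}$ is a combination of residuals whose coefficients have absolute sum at most $2$. The same combination of the $\zeta_i$ has variance $\Sigma_\epsilon(d_m)+O(r+L^{-2})$, by (a), (A4) and (A5). Thus (8) gives $\hat\sigma_m^2=\sigma^2(d_m)+O_p(\delta^2)$, which implies (d). ∎

We work on the event of Lemma 1 until the end of the proof of Theorem 1. By (b) and (c), one of the voxels supporting any $y\in\Lambda_m$ has $|Y_{m'}-\beta(d_{m'})|\le\tau/2$. Hence
$$
\text{each }y\in\Lambda_m\text{ is within }3\tau/2\text{ of }\beta(d_{m'})\text{ for some }d_{m'}\in B(d_m,r). \tag{9}
$$
Call a value *correct* for $m$ if it is within $7\tau/4$ of $\beta(d_m)$. If $\operatorname{osc}(h)\le\tau/4$ and $y\in\Lambda_m$ is incorrect, then the voxel $d_{m'}$ in (9) lies in another region.

For the next two lemmas, assume the conditions of Theorem 1(i). Let $\Delta(d)$ be the infimum of $|\beta(d)-\beta(d')|$ over $d'\in B(d,r)$ in other regions, with $\inf\emptyset=\infty$. By (4),
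$$
a(d):=\frac{\Delta(d)^2}{8\sigma^2(d)t^2}\ge(1+\lambda)\rho(d)\ge(1+\lambda)\rho_\gamma .
$$
Call voxel $m$ *misleading* if $|\bar\epsilon_m|\ge\Delta(d_m)/2-3\tau$. Since $\tau/t\le\delta^2$, (6) gives
$$
\Pr(m\text{ is misleading}\mid\text{covariates},d_m)\le2N^{-(1-\delta/4)\min\{a(d_m),2\}}\le2N^{-\rho_\gamma}. \tag{10}
$$

**Lemma 2.** *(a) No voxel is isolated. Every voxel in $\Gamma(r/2)$ is an edge voxel. Every edge voxel lies in $\Gamma(r)$ and has $\hat\Delta_m\ge\Delta(d_m)-2\tau$.*

*(b) The value $\tilde\beta_m$ from Step (II.1) is correct unless $m$ is a misleading edge voxel.*

*(c) Let $m$ be an edge voxel such that $B(d_m,r)$ meets only two regions, and let $d'$ be a point of this ball in the other region. Then $\max\Lambda_m$ and $\min\Lambda_m$ are within $7\tau/4$ of the larger and the smaller of $\beta(d_m),\beta(d')$, respectively. Moreover $|\hat\Delta_m-\Delta(d_m)|\le4\tau$, and $\chi_m=\operatorname{sgn}\{\beta(d_m)-\beta(d')\}$ unless $m$ is misleading.*

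*Proof.* (a) Let $d\in\mathcal D\cap B(d_m,r/2)$. By (G1) and Lemma 1(a), $B(d,r/2)$ contains at least $cL^2$ voxels of the region of $d$. All but fewer than $L$ of them have $|Y_{m'}-\beta(d)|\le3\tau/4$. Hence $\beta(d)\in\Lambda_m$.

Taking $d=d_m$ and using Lemma 1(b) and (d) shows that $m$ is not isolated. Taking $d$ in another region shows that voxels in $\Gamma(r/2)$ are edge voxels. Conversely, if $\hat\Delta_m>4\tau$, then $\Lambda_m$ contains an incorrect value as well as $\beta(d_m)$. The remaining claims follow from (9).

(b) If $\tilde\beta_m$ is incorrect, then $|\tilde\beta_m-\beta(d_m)|\ge\Delta(d_m)-3\tau/2>4\tau$, so $m$ is an edge voxel. Since $\beta(d_m)\in\Lambda_m$ and $\tilde\beta_m$ is nearest to $Y_m$, we have $2|Y_m-\beta(d_m)|\ge|\tilde\beta_m-\beta(d_m)|$. Thus $|\bar\epsilon_m|\ge\Delta(d_m)/2-\tau$.

(c) By (9), each point of $\Lambda_m$ is within $7\tau/4$ of $\beta(d_m)$ or of $\beta(d')$. Both cases occur, because $\hat\Delta_m>4\tau$. Also $0\le|\beta(d_m)-\beta(d')|-\Delta(d_m)\le\tau/4$. This proves the first two claims. The midpoint used in $\chi_m$ is within $7\tau/4$ of $\{\beta(d_m)+\beta(d')\}/2$. A voxel that is not misleading has $|Y_m-\beta(d_m)|<\Delta(d_m)/2-11\tau/4$, so its sign is as claimed. ∎

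By Lemmas 1(d) and 2, every edge voxel satisfies
$$
\hat a_m\ge(1-o(\delta))\,a(d_m),\qquad\text{and}\qquad \hat a_m=(1+o(\delta))\,a(d_m)\ \text{ if $d_m$ is regular}. \tag{11}
$$

**Lemma 3.** *With probability tending to one, for every edge voxel with $w_m\le r/L$, either Step (II.2) resets $\tilde\beta_m$ to a correct value, or it makes no change and $d_m\in\Gamma(3w_m)$.*

*Proof.* Write $w=w_m$ and $H=H_m$. If $a(d_m)\ge(1+\lambda)s/q$, then (11) gives $w\ge N^{(1+\lambda/2)(q-1)/q-1}>r$, contrary to assumption. So, by (4), the design is random and $d_m$ is regular. Now (11) gives $N^{(1+\lambda/2)\rho_\gamma-1}\le w\le r/L$. Together with $NH^{q-1}w=L^2=Nr^q$, this yields
$$
r=o(H),\qquad NH^{q-1+\gamma}\le1,\qquad NH^{q-1}r\ge L^3. \tag{12}
$$
The rest of the proof has four steps.

*Step 1: the direction.* Let $\phi$ be the function associated with $d_m$, and let $\mathbf n_0=\nabla\phi(d_m)/|\nabla\phi(d_m)|$. For $u\le r$, a point of $B(d_m,2H)$ lies in $\Gamma(u)$ exactly when $\phi$ has a zero at distance less than $u$. Hence $|\phi|\le Cr$ on $W_m$, which includes $d_m$. Taylor's formula gives
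$$
\max_{m'\in W_m}|\mathbf n_0^T(d_{m'}-d_m)|\le C(r+H^{\min(\gamma,2)})=o(H).
$$
The minimizer $\hat{\mathbf n}$ obeys the same bound.

For any unit vector $\mathbf f\perp\mathbf n_0$ we have $\phi(d_m+H\mathbf f/2)=o(H)$. So $\phi$ has a zero within $o(H)$ of this point. By Lemmas 1(a) and 2(a), a member of $W_m$ lies within $r/2$ of that zero. It follows that $\hat{\mathbf n}^T\mathbf f=o(1)$, and therefore $\hat{\mathbf n}=\pm\mathbf n_0+o(1)$.

By the implicit function theorem, the zero set of $\phi$ in $\{|v|\le2H,\ |z|\le2H\}$ is a graph $z=g(v)$. It satisfies $|g(0)|\le2r$ and $|\nabla g|=o(1)$, and the Hölder norm of $g$ of order $\gamma$ is at most $C$. The Taylor polynomial $Q_0$ of $g$ at $0$, of degree $\lceil\gamma\rceil-1\le k$, satisfies
$$
Q_0(0)=g(0),\qquad \sup_{|v|\le H}|g-Q_0|\le CH^\gamma. \tag{13}
$$

*Step 2: the signs agree along the edge.* For $|v|\le H$ put
$$
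J(v)=\beta(v,g(v)+r/4)-\beta(v,g(v)-r/4).
$$
Then $|J|>8\tau$, and $|J(v)-J(v')|\le\tau/2$ when $|v-v'|\le r$. So $J$ has a constant sign $\theta_0$. Define $\chi^0=\theta_0$ on the region above the graph and $\chi^0=-\theta_0$ on the region below it.

Let $m'\in W_m$, and let $d'\in B(d_{m'},r)$ lie in the other region. Both $d_{m'}$ and $d'$ are at distance less than $3r\le h$ from the two points defining $J(v_{m'})$. Hence $\operatorname{sgn}\{\beta(d_{m'})-\beta(d')\}=\chi^0(d_{m'})$. By Lemma 2(c), $\chi_{m'}=\chi^0(d_{m'})$ unless $m'$ is misleading.

*Step 3: volumes.* For a pair $(\theta,Q)$, let $S$ be the subset of $B(d_m,H)$ on which $\theta\operatorname{sgn}(z-Q(v))\ne\chi^0$. Put $S_-=S\cap\Gamma(r/2)$, $S_+=S\cap\Gamma(r)$ and $M=\sup_{|v|\le H}|Q-Q_0|$. Define
$$
\mu(\theta,Q)=\begin{cases}NH^{q-1}\min(M,r),&\theta=\theta_0,\\ NH^{q-1}r,&\theta=-\theta_0.\end{cases}
$$
We claim that
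$$
N\operatorname{vol}S_-\ge c\mu-C,\qquad N\operatorname{vol}S_+\le C\mu+C. \tag{14}
$$
Within $B(d_m,H)$, the set $\Gamma(r/2)$ contains $\{|z-g(v)|<r/2\}$, and $\Gamma(r)$ is contained in $\{|z-g(v)|\le2r\}$. If $\theta=-\theta_0$, every vertical line with $|v|\le H/2$ is misclassified on one whole side of the graph, and (14) follows. If $\theta=\theta_0$, then
$$
\operatorname{vol}S_-\ge\int_{|v|\le H/2}\min(|Q-g|,r/2)\,dv,\qquad \operatorname{vol}S_+\le\int_{|v|\le H}\min(|Q-g|,2r)\,dv .
$$
Replacing $g$ by $Q_0$ changes each integral by at most $C/N$, by (12) and (13). Equivalence of norms on polynomials of degree at most $k$ gives $\int_{|v|\le H/2}|Q-Q_0|\ge cMH^{q-1}$. Since $|Q-Q_0|\le M$, it follows that $|Q-Q_0|\ge cM$ on a fixed fraction of $\{|v|\le H/2\}$. This proves (14).

*Step 4: counts.* Every set $S_\pm$ has the form $B\cap\Gamma(u)\cap(\{F\ge0\}\triangle\mathcal D_l)$, where $B$ is a ball, $u\in\{r/2,r\}$, and $F$ is a polynomial on $\mathbb R^q$ of degree at most $k$. The class of all such sets is nonrandom. Its VC dimension is bounded, because (G1) bounds the number of regions.

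Apply (7) to the voxels. Apply it also, given the covariates, to the i.i.d. pairs $(d_m,\bar\epsilon_m)$, intersecting each set with the condition that defines a misleading voxel. By (10) and (14), simultaneously for all $m,\theta,Q$,
$$
\#S_-\ge c\mu-CL,\qquad \#S_+\le C\mu+CL,\qquad \#_{\rm mis}S_+\le CN^{-\rho_\gamma}\mu+CL,
$$
where $\#_{\rm mis}$ counts misleading voxels. Let $\operatorname{err}^0$ be the number of $m'\in W_m$ with $\chi_{m'}\neq\chi^0(d_{m'})$. Lemma 2(a) and Step 2 give
$$
\#S_--2\#_{\rm mis}S_+\le\operatorname{err}(\theta,Q)-\operatorname{err}^0\le\#S_+ .
$$
Since $\mu(\theta_0,Q_0)=0$, the minimizer satisfies $\mu(\hat\theta,\hat Q)\le CL$. By (12), this forces $\hat\theta=\theta_0$ and
$$
|\hat Q(0)-g(0)|\le CL/(NH^{q-1})=Cw/L .
$$
If $|\hat Q(0)|>w$, then $g(0)$ is nonzero and has the sign of $\hat Q(0)$. The fitted label of $d_m$ is then $\chi^0(d_m)$, and the reset value is correct by Lemma 2(c). If $|\hat Q(0)|\le w$, then $|g(0)|\le2w$, so $d_m\in\Gamma(3w)$. ∎

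### 5.2 Proof of Theorem 1

(i) Let $\ell(d)$ be the distance from $d$ to the other regions. Suppose that the final value $\tilde\beta_m$ is incorrect. By Lemmas 2 and 3, $m$ is a misleading edge voxel and
$$
\ell(d_m)<\min(r,Lw_m). \tag{15}
$$
Indeed, either $w_m>r/L$ or $d_m\in\Gamma(3w_m)$. We show that, with probability tending to one, no such voxel exists.

First consider voxels with $a(d_m)\ge(1+\lambda)s/q$. By (G2), the expected number of voxels in $\Gamma(r)$ is at most $CNr^{q-s}$. On the lattice this holds because their cubes lie in $\Gamma(2r)$. By (10), the expected number of misleading voxels of this kind is at most
$$
CNr^{q-s}N^{-(1+\lambda/2)s/q}\le CL^2N^{-\lambda s/(2q)}\to0 .
$$

Next consider voxels in $\mathcal E=\{d:a(d)<(1+\lambda)s/q\}\subset\Gamma(r)$. If this set is nonempty, the design is random and all its points are regular. By (11), $w_m\le N^{(1-\delta/2)a(d_m)-1}$. So (15) implies
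$$
N^{-(1-\delta/2)a(d_m)}\le\frac{L}{N\ell(d_m)},
$$
which is a condition on the location $d_m$ alone. At such a location, (10) bounds the probability of being misleading by $2N^{-\delta\rho_\gamma/4}\min\{1,L/(N\ell(d_m))\}$.

Cover $\mathcal E$ by a bounded number of balls of radius $u_0/2$ with regular centers. In each ball, $\ell(d)<u\le r$ implies $|\phi(d)|\le Cu$. Hence $\operatorname{vol}\{d\in\mathcal E:\ell(d)<u\}\le Cu$. The expected number of misleading voxels at such locations is therefore at most
$$
CN^{1-\delta\rho_\gamma/4}\int_{\mathcal E}\min\Big\{1,\frac{L}{N\ell}\Big\}\le CL^2\exp(-\rho_\gamma L^{7/8}/4)\to0 .
$$

Thus all $\tilde\beta_m$ are correct with probability tending to one. Let $|d_m-d_{m'}|<h$. If the two voxels share a region, then $|\tilde\beta_m-\tilde\beta_{m'}|\le15\tau/4$, so $I_m$ meets $I_{m'}$. Otherwise $|\tilde\beta_m-\tilde\beta_{m'}|>9\tau/2$, and the intervals are disjoint. This proves (5).

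(ii) For a non-isolated voxel, Lemma 1 shows that the value from Step (II.1) is within $2.93\bar\sigma t$ of $\beta(d_m)$. By (9) and the jump condition, it is correct. At an edge voxel, $\Lambda_m$ also contains an incorrect value, so $\hat\Delta_m\ge6\bar\sigma t-4\tau$. Then $\hat a_m\ge4$ and $w_m>1$, so Step (II.2) does nothing.

By Lemma 1(b) and (d), every $I_m$, isolated or not, now contains $\beta(d_m)\pm\tau/4$ and lies in the open interval $\beta(d_m)\pm3\bar\sigma t$. For voxels at distance less than $h$, the intervals therefore meet exactly when the voxels share a region.

(iii) A reset requires $w_m<1$, and hence $\hat\Delta_m\le4\hat\sigma_mt$. So $I_m\subset[Y_m-Ct,Y_m+Ct]$ in all cases. A positive weight $\hat\omega_{mm'}$ thus implies $|Y_{m'}-Y_m|\le Ct$. Lemma 1(b) completes the proof. ∎

### 5.3 Proof of Theorem 2

By (5) we may replace $\hat\omega$ with $\omega^o$, which depends on the data only through the voxel positions. Put $\zeta_{im}=\sum_{m'}\omega^o_{mm'}\zeta_i(d_{m'})$. Then
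$$
\hat\beta(d_m)-\beta(d_m)=\mathbf e_j^T\hat\Omega^{-1}n^{-1}\sum_i\mathbf x_i\zeta_{im}+O(\operatorname{osc}(h)). \tag{16}
$$

(i) The weights are nonnegative and sum to one, so (8) gives the claim about $\hat V_m$. Given the voxels, the vectors $\mathbf x_i\zeta_{im}$ are i.i.d. and centered, with covariance $\Omega V_m/\nu$ and bounded third moments. Lyapunov's theorem and (16) give the normal limit.

(ii) By (G1) and Lemma 1(a), $B(d_m,h/2)$ contains at least $cL^2$ voxels of the region of $d_m$. So $\sum_{m'}(\omega^o_{mm'})^2\le C/L^2$. A sub-Gaussian union bound gives
$$
\max_m\Big|\sum_{m'}\omega^o_{mm'}\bar\epsilon_{m'}\Big|=O_p\{(nL)^{-1/2}\}. \tag{17}
$$
By (A4), $\sqrt n\,\bar\eta$ converges weakly in $\ell^\infty(\mathcal D)$ to $\sqrt\nu Z$, where $Z$ is a centered Gaussian process with covariance $\Sigma_\eta$ and continuous paths. Since $h\to0$,
$$
\sup_{|d-d'|<h}|\bar\eta(d)-\bar\eta(d')|=o_p(n^{-1/2}).
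$$
Together with (16) and (17), this proves (ii).

(iii) We have $V_m=\nu\Sigma_\eta(d_m,d_m)+O(h+L^{-2})$, and every point of $\mathcal D$ is within $r$ of a voxel. Parts (i) and (ii) then give
$$
\max_m\sqrt n\,|\hat\beta(d_m)-\beta(d_m)|/\hat V_m^{1/2}\ \to\ T_\infty:=\sup_d|Z(d)|/\Sigma_\eta(d,d)^{1/2}
$$
in distribution. The law of $T_\infty$ has no atoms, since it is the supremum of the absolute value of a bounded centered Gaussian process with unit variances (Chernozhukov, Chetverikov and Kato 2014, Corollary 2.1).

For the bootstrap, note that $\tilde R_{im}=\zeta_{im}-\mathbf x_i^T\hat\Omega^{-1}\sum_{m'}\omega^o_{mm'}U_{m'}$. In $n^{-1/2}\sum_i\xi_i\tilde R_{im}$, the second term contributes $O_p(t)$. The measurement errors in the first contribute $O_p(L^{-1/2})$, by the argument for (17) given the $\xi_i$. What remains is a local average of $Z_n^*=n^{-1/2}\sum_i\xi_i\eta_i$.

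By the multiplier central limit theorems for Donsker classes, $Z_n^*$ converges weakly to $Z$, both unconditionally and conditionally in probability (van der Vaart and Wellner 1996, Theorems 2.9.2 and 2.9.6). Hence
$$
T^*=\sup_d|Z_n^*(d)|/\Sigma_\eta(d,d)^{1/2}+o_p(1),
$$
and the conditional law of $T^*$ converges in probability to that of $T_\infty$. Continuity of the limit law gives coverage $1-\alpha+o(1)$, and $\hat c_\alpha=O_p(1)$. ∎

### 5.4 Proof of Theorem 3

We construct a set $G_0$ and $M\asymp N^\rho$ disjoint cells $E_1,\dots,E_M$ outside it, such that
$$
G_b=G_0\cup\bigcup_{l:b_l=1}E_l\in\mathcal G\qquad\text{for every }b\in\{0,1\}^M .
$$
Under the random design each cell will have volume of order $1/N$. On the lattice each will contain exactly one voxel.

*Smooth and Lipschitz edges.* We use the standard bump construction of boundary estimation (Korostelev and Tsybakov 1993). Let $G_0$ be a convex body in the interior of $\mathcal D$, with $C^\infty$ boundary and a flat top face at height $z_0$. Let $0\le\psi\le1$ be smooth and supported in the unit ball of $\mathbb R^{q-1}$, with $\psi(0)=1$. Take $M\asymp H^{-(q-1)}$ points $v_l$ of a grid of spacing $3H$ in the middle of that face, and set
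$$
E_l=\{(v,z):\ z_0<z\le z_0+H^\gamma\psi((v-v_l)/H)\}.
$$
The perturbed faces have Hölder norms of order $\gamma$ bounded uniformly in $b$ and $H\le1$. So, for small $H$, $G_b\in\mathcal S_\gamma$. The same construction with $\gamma=1$ gives $G_b\in\mathcal R_{q-1}$.

Under the random design take $H=N^{-1/(q-1+\gamma)}$. On the lattice take $H=N^{-1/q}/3$, align the $v_l$ with the lattice, and translate $G_0$ so that a lattice plane has height $z_0+H^\gamma/2$. This covers (a), (b), and (c) with $s=q-1$.

*Edges of dimension $s\in(q-1,q)$.* Let $\vartheta=2^{-q/s}<1/2$. Start with $[1/4,3/4]^q$, and repeatedly replace each cube by its $2^q$ corner subcubes of ratio $\vartheta$. Generation $i$ has $\vartheta^{-si}$ cubes. In each, place a concentric ball of radius $(1-2\vartheta)\vartheta^i/16$. The doubled ball stays in its cube and misses the subcubes, so all doubled balls are disjoint.

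Let $i_*$ be the last generation whose balls have radius at least $qN^{-1/q}$, and let $G_0$ be the union of the balls of earlier generations. Inside each ball of generation $i_*$, choose a ball $E_l$ of radius $N^{-1/q}/2$, centered at a voxel in the lattice case. Then $M\asymp N^{s/q}$.

To check (G2), note that the generations with $\vartheta^i\ge u$ contribute at most $C\sum_i\vartheta^{(q-1-s)i}u\le Cu^{q-s}$ to $\operatorname{vol}\Gamma(u)$. The later generations lie in $O(u^{-s})$ cubes of side $O(u)$, and contribute the same order.

To check (G1) for $G_b$, take $d$ in a ball of generation $i$. If $u\le C\vartheta^i$, that ball supplies the required inner ball. Otherwise $B(d,u)$ contains an ancestor cube of side comparable to $u$, together with its central ball.

For the complement, take $d\notin G_b$. The claim is clear if $B(d,u/2)$ misses $G_b$. Otherwise, by the thickness of $G_b$, the ball $B(d,3u/4)$ meets a constituent ball of radius at least $cu$, and so contains a point of its boundary. The shell between that ball and its double misses $G_b$. Near this boundary point, it contains a ball of radius $c'u$ inside $B(d,u)$.

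*Reduction to testing.* Let $M_1$ be the number of cells containing exactly one voxel. On the lattice $M_1=M$. Under the random design the cells have probabilities $p_l\asymp1/N$. Cell $l$ contains exactly one voxel with probability $Np_l(1-p_l)^{N-1}\ge c$. For two distinct cells, the joint probability $N(N-1)p_lp_{l'}(1-p_l-p_{l'})^{N-2}$ is $1+O(1/N)$ times the product of the marginal probabilities. By Chebyshev's inequality, $M_1\ge cN^\rho$ with probability tending to one.

Give $b$ the uniform prior, and condition on the covariates, the voxels and the $\eta_i$. Different cells then give independent experiments about their own bits, and the other voxels carry no information about $b$. In a cell with one voxel, the experiment is a Gaussian shift whose squared standardized length is
$$
D^2=\frac{n\Delta^2\,\mathbf e_j^T\Omega^{-1}\hat\Omega\,\Omega^{-1}\mathbf e_j}{\nu^2\Sigma_\epsilon}=(1+o_p(1))\frac{n\Delta^2}{\sigma^2}.
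$$
Its Bayes error is $\Phi(-D/2)$, where $\Phi$ is the standard normal distribution function. With probability tending to one, this error is at least $N^{-(1-\lambda/2)\rho}$. On these events, any rule recovers all $M_1$ bits with conditional probability at most
$$
\{1-\Phi(-D/2)\}^{M_1}\le\exp(-cN^{\lambda\rho/2})\to0 .
$$
An estimator with maximal error below $\Delta/2$ would recover all these bits by rounding. The maximum over $b$ of the failure probability is at least its prior average, and the theorem follows. ∎
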